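# On the Time and Space Needed by the (1+1) GP to Evolve Conjunctions: Shorter Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic programming (GP) searches over programs of variable size, so its cost is measured in both time and space. The central result of Lissovoi and Oliveto (2019) states that the (1+1) GP and its strictly elitist variant, the (1+1) GP\*, evolve the conjunction of $n$ variables in $\Theta(n\log n)$ expected iterations and return a tree with $\Theta(n)$ leaves in expectation. We prove the time bound for both algorithms, and the space bound for the (1+1) GP\*, in a few lines each. We then show that the remaining claim is false: the tree returned by the (1+1) GP has $(1+o(1))\,n\ln\ln n$ leaves in expectation. A single potential function gives both sides of this estimate, and the only tail bounds needed are those of Markov and Chebyshev.

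## 1. Introduction

Tree-based genetic programming (Koza, 1992) improves a program by randomly modifying its syntax tree and keeping the variants that perform well on a training set. A modification may enlarge the tree without changing its behaviour. An analysis of a GP system should therefore answer two questions: how long the system takes to find a correct program, and how large that program is.

For Boolean targets, the first question was taken up by Mambrini and Oliveto (2016). They showed that a GP system making one change per iteration evolves $\mathrm{AND}_n=x_1\wedge\dots\wedge x_n$ in $\Theta(n\log n)$ expected iterations. Lissovoi and Oliveto (2019) allowed several changes per iteration and addressed both questions. Their time and space result (Theorems 9 and 10 of their paper) makes three claims for the complete training set.

1. The (1+1) GP and the (1+1) GP\* need $\Theta(n\log n)$ iterations in expectation.
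2. The solution of the (1+1) GP\* has $\Theta(n)$ leaves in expectation.
3. The solution of the (1+1) GP has $\Theta(n)$ leaves in expectation.

Later work has turned to larger function sets (Doerr, Lissovoi, & Oliveto, 2023) and to Cartesian GP (Dang, Kalkreuth, & Opris, 2026). We know of no later simplification or correction of the three claims.

Tree growth has also been studied on structural benchmarks. Durrett, Neumann, and O'Reilly (2011) observed on ORDER that accepting neutral moves favours insertions over deletions. Doerr, Kötzing, Lagodzinski, and Lengler (2017) bounded growth on MAJORITY by drift arguments that distinguish critical leaves from redundant ones. We use both of these ideas.

In this paper we give shorter proofs of claims 1 and 2. The upper bound on the time is the same fitness level argument as in the earlier work. For the lower bound, Wald's equation replaces a coupon collector tail bound and Feige's inequality. For claim 2, a union bound replaces the evaluation and maximisation of a conditional expectation, at the price of a larger constant.

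Claim 3 cannot be reproved, because it is false. We show that the expected size is $(1+o(1))\,n\ln\ln n$, and we identify the step at which the published argument fails.

Section 2 defines the algorithms and lists the elementary facts we use. Section 3 proves claims 1 and 2, and Section 4 proves the corrected form of claim 3. Section 5 summarises the results.

## 2. Preliminaries

Programs are binary trees with function set $F=\{AND\}$ and terminal set $L=\{x_1,\dots,x_n\}$. The HVL-Prime operator performs one of three sub-operations, each with probability $1/3$.

- An *insertion* adds a leaf with a uniformly random label from $L$ at a random position.
- A *deletion* removes a uniformly random leaf.
- A *substitution* replaces a uniformly random leaf by a new leaf with a uniformly random label.

On the empty tree, every sub-operation creates one leaf with a uniformly random label. Deleting the only leaf of a tree may either empty the tree or do nothing; our proofs cover both conventions.

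Both algorithms start from the empty tree. In each iteration they draw $k=1+\mathrm{Poisson}(1)$ and apply $k$ successive sub-operations to a copy of the current tree. The (1+1) GP keeps the offspring if its fitness is no worse than the parent's, and the (1+1) GP\* keeps it only if its fitness is better. We have
$$\Pr(k=1)=1/e,\qquad E(k)=2,\qquad E(k^2)=5,\qquad E(k^4)<\infty .$$

For a tree $X$, let $c_i$ be the number of leaves labelled $x_i$, let $s=\sum_i c_i$ be its *size*, and let $m$ be the number of *missing* variables, those with $c_i=0$. Fitness is the number of truth table rows on which $X$ differs from $\mathrm{AND}_n$, with the empty tree read as the constant true. The tree is true on $2^m$ rows, including the one row on which the target is true, so its fitness is $2^m-1$ (Mambrini & Oliveto, 2016). Selection therefore just compares values of $m$.

We write $X_t$, $s_t$ and $m_t$ for the tree and its parameters after $t$ iterations. The runtime is $T=\min\{t: m_t=0\}$, and the size of the solution is $s_T$. Let $H_n=\sum_{j=1}^n 1/j$.

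### 2.1 Runtime Analysis Tools

We let every sub-operation draw a uniformly random label, which a deletion ignores. The labels of a run then form an independent sequence. Let $C$ be the number of draws until all $n$ labels have appeared. This is the coupon collector time (Feller, 1968), a sum of independent geometric variables with success probabilities $j/n$ for $1\le j\le n$. Hence
$$E(C)=nH_n,\qquad \operatorname{Var}(C)\le\sum_{j=1}^n (n/j)^2\le 2n^2. \tag{1}$$

Let $N_t$ be the number of sub-operations in the first $t$ iterations. For a stopping time $\tau$, the value of $k$ in iteration $t+1$ is independent of the event $\tau>t$. Summing over $t$ gives Wald's equation,
$$E(N_\tau)=2E(\tau). \tag{2}$$

The *drift* of a function $G$ on trees is $\Delta G(X)=E(G(X_{t+1})-G(X_t)\mid X_t=X)$. Suppose that $E(T)<\infty$ and that an iteration with $k$ sub-operations changes $G$ by at most $k$. Then, for stopping times $\sigma\le\tau\le T$,
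$$E\big(G(X_\tau)-G(X_\sigma)\big)=E\Big(\sum_{\sigma\le t<\tau}\Delta G(X_t)\Big). \tag{3}$$
To see this, write the left-hand side as a telescoping sum and condition each term on the past. Sum and expectation may be exchanged because the absolute values of the terms add up to at most $N_T$, which is integrable by (2).

## 3. (1+1) GP and (1+1) GP\* on $\mathrm{AND}_n$

We begin with the runtime, for which the choice of selection rule does not matter.

**Theorem 1.** *For the (1+1) GP and the (1+1) GP\* on $\mathrm{AND}_n$ with the complete training set, $\frac12 nH_n\le E(T)\le 3e\,nH_n$.*

*Proof.* The number of missing variables never increases. When it equals $m$, an iteration consisting of a single insertion reduces it with probability at least $m/(3en)$. So in expectation at most $3en/m$ iterations start with exactly $m$ missing variables. Summing over $m$, with weights $1$ and $m/n$ respectively, gives
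$$E(T)\le 3e\,nH_n\qquad\text{and}\qquad E\Big(\sum_{t<T}\frac{m_t}{n}\Big)\le 3en. \tag{4}$$
Every label has been drawn by time $T$, so $N_T\ge C$. By (1) and (2), $2E(T)\ge nH_n$. □

The second bound in (4) shows that a drift of $O(m/n)$ contributes only $O(n)$ over the whole run. Under strict selection, this accounts for all the growth of the tree.

**Theorem 2.** *For the (1+1) GP\* on $\mathrm{AND}_n$ with the complete training set, $n\le E(s_T)\le 15e\,n$.*

*Proof.* The solution contains every variable, so $s_T\ge n$. An iteration with $k$ sub-operations adds at most $k$ leaves. Its offspring is accepted only if one of its $k$ labels is a missing variable, which has probability at most $km/n$. Thus $\Delta s\le E(k^2)\,m/n=5m/n$, and (3) and (4) give $E(s_T)\le 15en$. □

## 4. Tree Size under Non-Strict Selection

Accepting offspring of equal fitness changes the order of magnitude of the size.

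**Theorem 3.** *For the (1+1) GP on $\mathrm{AND}_n$ with the complete training set, $E(s_T)=(1+o(1))\,n\ln\ln n$.*

This contradicts the non-strict case of Theorem 10 of Lissovoi and Oliveto (2019). Their proof fixes a constant threshold $h$ and notes that, as a group, the variables with at least $h$ copies are hit by deletions at least as often as by insertions. It then bounds the size by $hn$ plus one fair random walk reflected at zero. This last step fails. The excess $\sum_i\max\{c_i-h,0\}$ rises when a variable with exactly $h$ copies gains a copy, but it does not fall when such a variable loses one. Each variable has its own reflecting boundary, and these boundaries push the excess upwards even when it is far from zero.

Call a leaf *critical* if it is the only copy of its variable, and let $u$ be the fraction of leaves that are critical. The following heuristic suggests the answer, but plays no part in the proof. Deletions of critical leaves are normally rejected, so the size has drift of order $u$. In a tree of size $\lambda n$ the counts $c_i$ should be roughly Poisson with mean $\lambda$, giving $u\approx e^{-\lambda}$. Then $\lambda\approx\ln(t/n)$ after $t$ iterations, which is about $\ln\ln n$ when the run ends.

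### 4.1 Drift of a Weighted Size

Fix an integer $K$ with $2\le K\le\ln n$, and let $\eta=\eta(X)=(m+K)/n$. All our error terms will be $O(\eta)$, with absolute implied constants. By (4), their total over a run is
$$E\Big(\sum_{t<T}\eta(X_t)\Big)\le 3en+3eKH_n=O(n). \tag{5}$$

We give the $j$-th copy of each variable a weight $g(j)$. The next lemma says that, up to such an error, using several sub-operations per iteration only rescales the drift of the total weight.

**Lemma 4.** *Let $g:\{1,2,\dots\}\to[0,1]$ be constant on $\{j: j>K\}$, and let $G(X)=\sum_{i=1}^n\sum_{j=1}^{c_i}g(j)$. For every non-empty, non-optimal tree $X$ there is an $a\in[\frac1{3e},\frac23]$ such that $\Delta G=aB+O(\eta)$, where*
$$B=\frac{2-u}{n}\sum_{i=1}^n g(c_i+1)-\frac2s\sum_{i:\,c_i\ge2}c_i\,g(c_i).$$

*Proof.* A sub-operation changes $G$ by at most $1$, so $|\Delta G|\le2$. Also $|B|\le2$. If $s<n/2$, then $\eta>1/2$ and there is nothing to prove. Assume $s\ge n/2$, and condition on $k$.

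We compare the mutation with $k$ independent *trials* on the parent $X$. Trial $j$ consists of the type and the label $\ell_j$ of the $j$-th sub-operation, together with an independent, uniformly random leaf $y_j$ of $X$. The trial is *fatal* if it is a deletion or substitution and $y_j$ is critical. This has probability $2u/3$. Write $c(\cdot)$ for the number of copies in $X$ of the variable concerned, and set
$$d_j=\mathbf 1[\text{trial $j$ is not a deletion}]\;g(c(\ell_j)+1)-\mathbf 1[\text{trial $j$ is not an insertion}]\;g(c(y_j)).$$
Let $Z=\sum_j d_j$ if no trial is fatal, and $Z=0$ otherwise. Averaging over the three types gives $E(d_j\mathbf 1[\text{trial $j$ is not fatal}])=B/3$. By independence of the trials,
$$E(Z\mid k)=\tfrac13\,k\,(1-2u/3)^{k-1}B. \tag{6}$$

If $k<s$, every sub-operation acts on a tree with at least two leaves, obtained from $X$ by removing fewer than $k$ leaves and adding fewer than $k$. The uniform distributions on its leaves and on those of $X$ are then at total variation distance at most $k/s$. So we can couple each leaf chosen for deletion or substitution to equal the corresponding $y_j$, except with probability at most $k/s$.

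Call $x_i$ *rare* if $c_i\le K+k$. Consider three bad events.

- Either $k\ge s$ or the coupling fails. This has probability at most $k^2/s\le 2k^2/n$.
- Some $\ell_j$ is missing from $X$. This has probability at most $km/n$.
- A rare variable occurs twice in the list formed by $\ell_1,\dots,\ell_k$ and the labels of $y_1,\dots,y_k$. These $2k$ entries are independent, and each equals a given rare variable with probability at most $2(K+k)/n$. A union bound over pairs gives probability at most $4k^2(K+k)/n$.

Together they have probability $O(k^3\eta)$.

Suppose none of them occurs. Then no missing variable is added, and the count of each rare variable changes at most once. Every other variable keeps more than $K$ copies throughout, so it stays in the range where $g$ is constant. Hence the offspring is accepted exactly when no trial is fatal, and the iteration changes $G$ by exactly $Z$.

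In all cases, both $Z$ and the change in $G$ are at most $k$ in absolute value. Their expectations given $k$ therefore differ by $O(k^4\eta)$. Averaging (6) over $k$ proves the lemma with $a=\frac13E\big(k(1-2u/3)^{k-1}\big)$, which lies between $\frac13\Pr(k=1)$ and $\frac13E(k)$. □

For $g\equiv1$ we have $G=s$ and $B=(2-u)-2(1-u)=u\ge0$. Since the empty tree cannot shrink, every non-optimal tree satisfies
$$\Delta s\ge-O(\eta). \tag{7}$$

To avoid estimating $u$, we choose weights whose drift can be bounded in terms of the size alone. Let
$$\delta=\frac{K!}{K^K},\qquad w(c)=\begin{cases}c!/K^c&\text{if } 0\le c\le K,\\ \delta&\text{if } c>K.\end{cases}$$
Up to $c=K$, these are the increments of the classical scale function of a birth and death chain with birth rate $K$ and death rate $c$ (see, e.g., Karlin & Taylor, 1975). We need only the following immediate properties: $w(0)=1$, and for $c\ge1$,
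$$\delta\le w(c)\le 1/K,\qquad c\,w(c-1)=\max\{K,c\}\,w(c). \tag{8}$$
Our potential $\Psi$ is the function $G$ of Lemma 4 with $g(j)=1-w(j-1)/2$.

**Lemma 5.** *Every tree satisfies $(1-\delta)s-n\le\Psi\le s$. Every non-optimal tree satisfies:*

*(a) if $s\le(K-1)n$, then $\Delta\Psi\ge\delta/(3eK)-O(\eta)$;*

*(b) if $s\ge(K+1)n$, then $\Delta\Psi\le\delta+O(\eta)$.*

*Proof.* The bounds on $\Psi$ follow from $0\le\sum_{j=0}^{c-1}w(j)\le 2+c\delta$. The drift bounds are trivial for the empty tree, where $\eta\ge1$. For other trees we apply Lemma 4. There are $us$ critical leaves and $g(1)=1/2$, so the two terms of $B$ are
$$\frac{2-u}{n}\sum_{i=1}^n g(c_i+1)=2-u-\frac{1-u/2}{n}\sum_{i=1}^n w(c_i),$$
$$\frac2s\sum_{i:\,c_i\ge2}c_i\,g(c_i)=2-u-\frac1s\sum_{i:\,c_i\ge1}c_i\,w(c_i-1).$$
Subtracting and using (8),
$$B=\sum_{i:\,c_i\ge1}w(c_i)\left[\frac{\max\{K,c_i\}}{s}-\frac{1-u/2}{n}\right]-\Big(1-\frac u2\Big)\frac mn .$$

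In case (a), every bracket is at least $K/s-1/n\ge1/(Kn)$. Hence
$$B\ge\frac{(n-m)\delta}{Kn}-\frac mn\ge\frac\delta K-\frac{2m}n .$$

In case (b), the bound $u\le n/s$ gives $K/s+u/(2n)\le(K+1)/s\le1/n$. So the brackets with $c_i\le K$ are at most zero, and
$$B\le\sum_{i:\,c_i>K}\delta\,\frac{c_i}s\le\delta .$$
Multiplying by $a\in[\frac1{3e},\frac23]$ gives both claims. □

### 4.2 Size of the Evolved Solution

By Stirling's formula, $\delta=e^{-(1+o(1))K}$ as $K\to\infty$. We apply Lemma 5 twice, with $K$ slightly below and slightly above $\ln\ln n$.

*Proof of Theorem 3.* Fix $\varepsilon\in(0,1)$ and let $n$ be large.

For the lower bound, take $K=\lfloor(1-\varepsilon)\ln\ln n\rfloor$, so that $K^2/\delta=o(\ln n)$. Let $\tau$ be the first time $t$ at which $t=T$ or $s_t>(K-1)n$. By (3), (5) and (7),
$$E(s_T)\ge E(s_\tau)-O(n).$$
It thus suffices to show that $E(s_\tau)\ge(1-o(1))Kn$, and for this we may assume $E(s_\tau)\le Kn$. Lemma 5(a) applies at all times before $\tau$, so (3) and (5) give
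$$Kn\ge E(s_\tau)\ge E(\Psi(X_\tau))\ge\frac{\delta}{3eK}\,E(\tau)-O(n).$$
Therefore $E(\tau)=O(nK^2/\delta)=o(n\ln n)$.

This is too little time to draw every label. Indeed, $\tau=T$ implies $N_\tau\ge C$, so (1), (2) and the inequalities of Markov and Chebyshev give
$$\Pr(\tau=T)\le\Pr\Big(N_\tau\ge\frac{nH_n}2\Big)+\Pr\Big(C\le\frac{nH_n}2\Big)\le\frac{4E(\tau)}{nH_n}+\frac8{H_n^2}=o(1).$$
Hence $s_\tau>(K-1)n$ with probability $1-o(1)$. We conclude that $E(s_T)\ge(1-\varepsilon-o(1))\,n\ln\ln n$.

For the upper bound, take $K=\lceil(1+\varepsilon)\ln\ln n\rceil$, so that $\delta E(T)=o(n)$ by Theorem 1. Put $b=(K+1)n$. To count only the growth of $\Psi$ above $b$, we use
$$\varphi(x)=\sqrt{n^2+\max\{x-b,0\}^2}.$$
Its derivative lies in $[0,1]$, vanishes for $x\le b$, and is $(1/n)$-Lipschitz. An iteration changes $\Psi$ by at most $k$, so Taylor's formula gives
$$\Delta(\varphi\circ\Psi)\le\varphi'(\Psi)\,\Delta\Psi+\frac{E(k^2)}{2n}\le\delta+O(\eta).$$
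The second inequality holds because $\varphi'(\Psi)>0$ implies $s\ge\Psi>b$, where Lemma 5(b) applies. Now $\varphi(x)\ge x-b$ and $\varphi(0)=n$, so Lemma 5, (3) and (5) yield
$$(1-\delta)E(s_T)-n\le E(\Psi(X_T))\le b+n+\delta E(T)+O(n)=Kn+O(n).$$
Thus $E(s_T)\le(1+\varepsilon+o(1))\,n\ln\ln n$. As $\varepsilon$ was arbitrary, the theorem follows. □

## 5. Conclusion

We have determined the expected runtime and solution size of both algorithms on $\mathrm{AND}_n$ with the complete training set, using only elementary tools. Table 1 compares the results with the published ones.

| Quantity | Lissovoi and Oliveto (2019) | This paper |
|---|---|---|
| $E(T)$, both algorithms | $\Theta(n\log n)$ | between $\frac12nH_n$ and $3e\,nH_n$ (Th. 1) |
| $E(s_T)$, (1+1) GP\* | $\Theta(n)$ | between $n$ and $15e\,n$ (Th. 2) |
| $E(s_T)$, (1+1) GP | $\Theta(n)$ (incorrect) | $(1+o(1))\,n\ln\ln n$ (Th. 3) |

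Table 1: Expected runtime and solution size on $\mathrm{AND}_n$.

The two selection rules need the same order of time, but only strict selection keeps the expected size linear. Under non-strict selection the average number of copies of a variable diverges, although very slowly.

The comparison with a single fair random walk also appears in Lemma 22 of Lissovoi and Oliveto (2019), which supports their Theorem 23 on targets that use only some of the variables. We have not analysed that setting. Re-examining it with a weighted size is a natural next step.
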